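# When can noisy network data distinguish peer contagion from latent contagion?

Claude

*Autonomous unpublished manuscript*

> Network smoothing replaces contagion along realized edges with contagion over the expected adjacency matrix. The two models are known to have asymptotically the same regression coefficients. We ask whether they generate the same data. For binary networks and Gaussian outcome errors, we compute the asymptotic total variation distance between the models. It is governed by $(n+m)/\delta^2$, where $n$ is the number of nodes, $\delta$ is the typical degree and $m$ is the effective number of observed edges. One formula covers additive noise, missing edges, flipped edges and egocentric samples. For arbitrary surveys of dense networks, we show that the critical amount of network data is of order $\delta$ bits. Given a randomized covariate, a test based on the residual from smoothing attains the critical noise level without knowledge of the latent positions or coefficients.

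## 1 Introduction

Social influence may travel along particular relationships, or it may diffuse among people who occupy similar social positions. The difference matters to anyone who plans to intervene, since removing a tie changes outcomes only in the first case. Hayes and Levin (2026) formalize these mechanisms as two network autoregressions. Under *peer contagion*,

$$Y_i=\mu_i+\beta\sum_{j\ne i}\frac{A_{ij}}{d_i}Y_j+\varepsilon_i, \tag{1}$$

where $A$ is the adjacency matrix, $d_i$ is the degree of node $i$, and $\mu_i$ collects the effects of covariates and latent position. Under *latent contagion*,

$$Y_i=\mu_i+\beta\sum_{j\ne i}\frac{P_{ij}}{\tilde d_i}Y_j+\varepsilon_i, \tag{2}$$

where $P$ is the expected adjacency matrix and $\tilde d_i$ is the expected degree. They prove that, in sufficiently dense low-rank networks, an estimator built for either model recovers the coefficients of the other. A noisy network can therefore be replaced by an estimate of $P$.

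This equivalence concerns particular estimators and estimands. It leaves open whether the mechanism itself can be learned. If it cannot, then every statistical procedure transfers between the models. If it can, then smoothing discards something detectable, and we would like to know how much network data is needed to detect it.

We answer this question with an exact asymptotic formula. Let $B$ denote the measured network, and define the *effective number of observed edges*

$$m=\sum_{i<j}\operatorname{Var}\big(\mathbb E[A_{ij}\mid B]\big).$$

Suppose that dyads are measured independently and that expected degrees are of order $\delta\gg\log n$. Then the two models merge in total variation if and only if $(n+m)/\delta^2\to0$. They can be separated with vanishing error if and only if $(n+m)/\delta^2\to\infty$. Between these regimes, we find the error of the best test. Thus every node and every observed edge contributes evidence of order $\delta^{-2}$.

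The main step is a Gaussian approximation to the entire outcome vector, with the unobserved part of the network averaged out. When $\delta\gg\sqrt n$, it shows that peer contagion is equivalent in total variation to contagion over $\mathbb E[A\mid B]$, however informative the measurements are. We complement this with an information bound for arbitrary surveys and with a feasible test.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. Laws, total variation distance, relative entropy and mutual information are denoted by $\mathcal L$, $\mathrm{TV}$, $\mathrm{KL}$ and $\mathcal I$. With $\Phi$ the standard normal distribution function, let

$$\Psi(\lambda)=2\Phi(\sqrt\lambda/2)-1=\mathrm{TV}\big(\mathcal N(\sqrt\lambda,1),\mathcal N(0,1)\big).$$

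Positive constants $c$ and $C$ do not depend on $n$ and may differ between occurrences.

## 2 Related work

The closest result is Theorem 5 of Hayes and Levin (2026), which shows that the projection parameters of (1) and (2) differ by $o(n^{-1/2})$. Parise and Ozdaglar (2023) compare equilibria on sampled graphs with their graphon limits. Li and Lunde (2026) average a spatial autoregression over a sparse random graph and prove central limit theorems for sample means. These results control norms or low-dimensional statistics, whereas we compare the joint laws of all $n$ outcomes and the network data. In return we require binary edges and Gaussian errors, which Hayes and Levin do not.

The closest testing result is due to Bresler and Nagaraj (2018). They distinguish an Ising model on a *known* $\delta$-regular graph from the Curie–Weiss model, with a threshold at interaction strength $(n\delta)^{-1/2}$. At strength $1/\delta$, this is the analogue of our fully observed case $m\asymp n\delta$. For observed networks, the scales $\sqrt n/\delta$ and $\sqrt{n/\delta}$ appear in the estimation theory of Lee (2002, 2004), and Hayes and Levin (2024) study the related problem of collinearity. Excess variance as evidence of social interaction is an established idea (Graham, 2008).

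Estimation from imperfect networks is studied by Boucher and Houndetoungan (2025), Lewbel et al. (2025), Li et al. (2026) and Sun and Zhang (2026). Breza et al. (2020) consider aggregated relational data. To our knowledge, this literature does not determine when an imputed network reproduces the distribution of the outcomes.

Our proofs use the Gaussian logarithmic Sobolev inequality (Gross, 1975) and a moment version of the stochastic domination notation of Erdős et al. (2013). Bounding a conditional score by a mutual information is in the spirit of Barnes and Özgür (2021). Combining a randomized covariate with the removal of leading eigenvectors is related to the principal component balancing of Li and Wager (2022).

## 3 Models and Surveys

### 3.1 Setup

We condition on covariates and latent positions, so $\mu$ and $P$ are fixed. The matrices $A$ and $P$ are symmetric with zero diagonal, and the entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. Let $G$ and $\tilde G=\tilde D^{-1}P$ be the row normalizations of $A$ and $P$, where $\tilde D=\operatorname{diag}(\tilde d_i)$. An isolated node has a zero row in $G$. After rescaling the outcomes, $\varepsilon\sim\mathcal N(0,I)$.

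Assumption 1, stated in the Appendix, requires $P_{ij}\asymp\delta/n$, $\delta\gg\log n$, bounded $\mu$, and $|\beta|$ bounded away from $0$ and $1$. It does not require $P$ to have low rank.

### 3.2 Network Surveys

**Definition 1.** A *survey* is a random element $B$ such that $(A,B)$ is independent of $\varepsilon$ and has the same law under (1) and (2). It is *edgewise* if the $A_{ij}$, $i<j$, are conditionally independent given $B$. We write $\Pi=\mathbb E[A\mid B]$.

Independent measurements of dyads form an edgewise survey. So does the record of any procedure that inspects dyads one at a time, choosing the next dyad from the earlier answers. In both cases, the likelihood of the record factors over dyads.

Let $\mathbb P_{\rm peer}$ and $\mathbb P_{\rm lat}$ be the laws of $(B,Y)$ under (1) and (2), and put

$$\mathrm{TV}_n=\mathrm{TV}(\mathbb P_{\rm peer},\mathbb P_{\rm lat}).$$

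The smallest possible sum of the two error probabilities of a test is $1-\mathrm{TV}_n$. All parameters may vary with $n$, so our limits are uniform over those allowed by Assumption 1.

### 3.3 Main Results

We first describe peer contagion as it appears to someone who sees only $B$. Let $k_i=\sum_j\Pi_{ij}$, let $H$ be the row normalization of $\Pi$, and set

$$h=(I-\beta H)^{-1}\mu,\qquad g_{ij}=h_j-(Hh)_i,\qquad V_{ij}=\Pi_{ij}(1-\Pi_{ij}).$$

Define

$$a_i=\sum_jV_{ij}\Big(\frac{\beta^2g_{ji}}{k_ik_j}-\frac{\beta g_{ij}}{k_i^2}\Big),\qquad b_i=\beta^2\sum_jV_{ij}\Big(\frac{1+g_{ij}^2}{k_i^2}+\frac{2}{k_ik_j}\Big). \tag{3}$$

**Theorem 1** (Gaussian approximation). *Suppose that Assumption 1 holds, $\delta\ge n^{1/3}$, and the survey is edgewise. Under peer contagion, let $Z=(I-\beta H)Y-\mu$. With probability tending to one, $\tilde d_i/2\le k_i\le2\tilde d_i$ for all $i$. On this event, for every $\eta>0$,*

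$$\mathrm{KL}\big(\mathcal L(Z\mid B)\,\big\|\,\mathcal N(a,I+\operatorname{diag}b)\big)\le C_\eta\frac{n^{1+\eta}}{\delta^3}.$$

The terms in (3) with denominator $k_ik_j$ are an echo, in which a node's own outcome returns to it through a neighbor. The other terms come from averaging over a random set of neighbors. All are $O(1/\delta)$, so they are invisible when $\delta\gg\sqrt n$. In that case, peer contagion is asymptotically equivalent in total variation to the model $Y=\mu+\beta HY+\varepsilon$.

To compare with latent contagion, put $y=(I-\beta\tilde G)^{-1}\mu$ and $\tilde g_{ij}=y_j-(\tilde Gy)_i$. Let

$$\tilde a_i=\beta^2\sum_j\tilde G_{ij}\frac{\tilde g_{ji}}{\tilde d_j},\qquad \tilde b_i=\beta^2\sum_j\tilde G_{ij}\Big(\frac{1+\tilde g_{ij}^2}{\tilde d_i}+\frac2{\tilde d_j}\Big).$$

With $\Xi=\Pi-P$, define

$$\Lambda_{\rm node}=\|\tilde a\|^2+\tfrac12\|\tilde b\|^2,\qquad \Lambda_{\rm edge}=\beta^2\sum_i\Big(\sum_j\frac{\Xi_{ij}\tilde g_{ij}}{\tilde d_i}\Big)^2+\beta^2\sum_{i<j}\Xi_{ij}^2\Big(\frac1{\tilde d_i}+\frac1{\tilde d_j}\Big)^2.$$

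**Theorem 2** (Distance between the models). *Under Assumption 1, for every edgewise survey,*

$$\mathrm{TV}_n=\mathbb E\,\Psi(\Lambda_{\rm node}+\Lambda_{\rm edge})+o(1).$$

**Corollary 1** (Threshold). *In the setting of Theorem 2, $\Lambda_{\rm node}\asymp n/\delta^2$ and $\mathbb E\Lambda_{\rm edge}\asymp m/\delta^2$. Hence $\mathrm{TV}_n\to0$ whenever $(n+m)/\delta^2\to0$. If the $\Pi_{ij}$, $i<j$, are independent, then $\mathrm{TV}_n=\Psi(\Lambda_{\rm node}+\mathbb E\Lambda_{\rm edge})+o(1)$, and so*

$$\mathrm{TV}_n\to0\iff\frac{n+m}{\delta^2}\to0,\qquad\qquad \mathrm{TV}_n\to1\iff\frac{n+m}{\delta^2}\to\infty.$$

For example, let $P_{ij}=\delta/(n-1)$, and let all dyads be measured independently in the same way. If $s^2$ is the empirical variance of $\mu$, substitution gives

$$\mathrm{TV}_n=\Psi\Big(\frac{\beta^4n}{\delta^2}\Big[s^2+\frac{(3+s^2)^2}2\Big]+\frac{\beta^2m}{\delta^2}\big[4+2s^2\big]\Big)+o(1).$$

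Below the threshold, the models are asymptotically equivalent in the sense of Le Cam. Impossibility results therefore transfer along with estimators.

**Corollary 2** (Inestimability). *In the setting of Theorem 2, let $P$ be a stochastic blockmodel without degree correction, and let $\mu$ contain unknown block effects. If $(n+m)/\delta^2\to0$, then no estimator of $\beta$ is uniformly consistent under peer contagion, even when $P$ is known.*

Some surveys, including aggregated relational data, are not edgewise. The next result applies to all of them.

**Theorem 3** (Arbitrary surveys). *Suppose that Assumption 1 holds and $\delta\ge n^{1/2+\eta}$ for some fixed $\eta>0$.*

*(a) For every survey, $\mathrm{KL}(\mathbb P_{\rm peer}\|\mathbb P_{\rm lat})\le C\,\mathcal I(A;B)/\delta+o(1)$. In particular, $\mathrm{TV}_n\to0$ if the survey records $o(\delta)$ bits.*

*(b) Suppose that $\sum_j\tilde G_{ij}\tilde g_{ij}^2\ge c$ for all $i$. Let each of $r\le n$ respondents report one bit, namely whether $(Gy)_i\ge(\tilde Gy)_i$. If $r/\delta\to\infty$, then $\mathrm{TV}_n\to1$.*

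The question in (b) asks whether a respondent's friends have a higher average predicted outcome than expected. On the order of $\delta$ such answers carry as much evidence as $\delta^2$ observed edges.

The tests behind Theorems 2 and 3 use $P$, $\mu$ and $\beta$. Our last result removes this requirement. Let $B$ be an unbiased measurement of $A$ whose entries have total variance of order $\tau^2$. Suppose that $P$ has rank at most $d$ apart from its diagonal, and that one covariate $w$ consists of independent random signs. Let $\hat P$ be the rank-$d$ truncation of $B$, which keeps the eigenvalues of largest magnitude. Define

$$N=B-\hat P,\qquad \hat U=Y-\frac{w^\top Y}{n}\,w,\qquad T=\frac{\hat U^\top Nw}{\|N\hat U\|}.$$

The network enters $T$ only through the part that smoothing throws away.

**Theorem 4** (Residual test). *Suppose that Assumptions 1 and 2 hold. Under latent contagion, $\limsup_n\Pr(|T|>t)\le2e^{-t^2/2}$ for every $t>0$. Under peer contagion, $|T|\to\infty$ in probability if $\tau\to0$.*

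No eigenvalue gap is required, and $d$ may overstate the rank. All proofs are in the Appendix.

## 4 Noisy networks

We now apply these results to the measurement processes that Hayes and Levin (2026) examine by simulation. Corollary 1 applies in full to the first four.

1. **Gaussian noise.** Let $B_{ij}=A_{ij}+\sigma\zeta_{ij}$ with $\zeta_{ij}$ standard normal, so that $\tau^2=\sigma^2+\delta/n$. The best linear predictor of $A_{ij}$ gives $m\ge c\delta^2/\tau^2$. If $f_0,f_1$ are the two conditional densities and $p=P_{ij}$, then
$$\operatorname{Var}\Pi_{ij}=p^2(1-p)^2\int\frac{(f_1-f_0)^2}{pf_1+(1-p)f_0}\le p^2(e^{1/\sigma^2}-1).$$
Thus $m\le C\min\{\delta^2(e^{1/\sigma^2}-1),\,n\delta\}$.

2. **Missing edges.** Each dyad is observed with probability $q$. Inverse probability weighting gives $\tau^2=\delta/(nq)$, and $m\asymp qn\delta=\delta^2/\tau^2$.

3. **Flipped edges.** Each dyad is flipped with probability $f<1/2$. Subtracting $f$ and dividing by $1-2f$ gives $\tau^2=(f+\delta/n)/(1-2f)^2$. The posterior mean is linear in a binary observation, so $m\asymp\delta^2/\tau^2$.

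4. **Egocentric data.** A fixed set of $r$ nodes report all of their ties. Then $m\asymp r\delta$, so when $\delta\gg\sqrt n$ the threshold is at $r\asymp\delta$ respondents.

5. **Capped degrees.** Each node names $K$ friends at random, or all of its friends if it has fewer. These data are a function of an edgewise survey in which each node inspects the others in random order until it finds $K$ friends. Whether a dyad is ever inspected is independent of its value. Hence $m$ is at most the expected number of edges found, and $m\le nK$. The models merge if $\delta^2\gg nK$.

In the first three cases, $m/\delta^2\to\infty$ exactly when $\tau\to0$, and $m/\delta^2\to0$ exactly when $\tau\to\infty$. For $\delta\gg\sqrt n$, the critical noise level is therefore of order one, whatever the density.

The norm conditions in Assumption 2 hold in these three cases, provided that $q\delta\ge\log n$ in the second. The Frobenius bound follows from Chebyshev's inequality. For the spectral bound, we use the usual estimate for Gaussian matrices and a result of Bandeira and van Handel (2016): a symmetric matrix with independent centered entries, bounded by $M$ and of variance at most $\tau^2$, has norm at most $C(\tau\sqrt n+M\sqrt{\log n})$ with probability tending to one.

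Smoothing is useful when the noise does not exceed the signal in spectral norm, that is, when $\tau\sqrt n=O(\delta)$. Then $n/\delta^2=O(\tau^{-2})$, so Corollary 1 shows that even an oracle needs $\tau\to0$. In this regime, the residual test is consistent whenever any test is.

## 5 Discussion

Peer and latent contagion generate asymptotically the same data when $\delta^2$ dominates both the number of nodes and the effective number of observed edges. Outside that regime the mechanisms can be told apart, at least with nontrivial power, even if their regression coefficients agree.

Our results assume binary edges, comparable edge probabilities and Gaussian errors. Theorems 2 and 3 compare the models at common parameter values. Their impossibility statements therefore also hold when the parameters are unknown. In the other direction, we have given a feasible test only for the evidence carried by edges. Part of $\Lambda_{\rm node}$ could be absorbed by an unknown error variance or unknown coefficients, and we have not determined the boundary for that composite problem.

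## Appendix

We begin with the assumptions.

**Assumption 1.** We have $\delta/\log n\to\infty$, and for a constant $c_0\in(0,1/2)$ and all $i\ne j$,

$$\frac{c_0\delta}n\le P_{ij}\le\min\Big\{\frac{\delta}{c_0n},1-c_0\Big\},\qquad\|\mu\|_\infty\le\frac1{c_0},\qquad c_0\le|\beta|\le1-c_0.$$

It follows that $\tilde d_i\asymp\delta$, $\tilde G_{ij}\le C/n$ and $\|\tilde G\|_F\le C$. The second assumption is used only in Theorem 4.

**Assumption 2.**

1. Off the diagonal, $P$ agrees with a symmetric matrix $P^\circ$ of rank at most $d$, where $d$ is fixed and $|P^\circ_{ii}|\le C\delta/n$.
2. The matrix $B$ is symmetric with zero diagonal. The pairs $(A_{ij},B_{ij})$, $i<j$, are independent, with $\mathbb E[B_{ij}\mid A_{ij}]=A_{ij}$ and $\operatorname{Var}B_{ij}\le C\tau^2$. With probability tending to one, $\|B-P\|\le C\tau\sqrt n$ and $\|B-P\|_F\ge c\tau n$.
3. We have $\mu=\mu^0+\gamma w$, where $\mu^0$ is fixed and $|\gamma|\ge c_0$. The observed vector $w$ has independent uniform $\pm1$ entries and is independent of $(A,B,\varepsilon)$.

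### A Technical Results

For a deterministic $\rho>0$, write $\zeta=O_\prec(\rho)$ if $\|\zeta\|_{L^p}\le C_{p,\eta}n^\eta\rho$ for all $p\ge1$ and $\eta>0$, uniformly in any node or dyad indices. These bounds can be added and multiplied. They are preserved by conditional expectations and by maxima over polynomially many indices.

An event is *negligible* if its probability is $O(n^{-K})$ for every $K$. We read $1/d_i$ as zero when $d_i=0$. The variables whose expectations we expand below are all $O_\prec(n^C)$, so by Hölder's inequality their values on negligible events do not affect our estimates.

**Lemma 1.** *Let $L$ be the row normalization of a symmetric matrix with entries in $[0,1]$ and row sums in $[c\delta,C\delta]$, and let $S=(I-\beta L)^{-1}$. Then:*

1. *The eigenvalues of $L$ lie in $[-1,1]$.*
2. *The matrices $L$, $S$ and $S^{-1}$ have bounded spectral norms and bounded absolute row sums.*
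3. *The entries of $LS$ are at most $C\max_{ij}L_{ij}\le C/\delta$ in absolute value.*
4. *The rows and columns of $L$, and the rows of $LS$, have norm at most $C\delta^{-1/2}$.*

*Proof.* The matrix $L$ is stochastic, and a diagonal matrix of bounded condition number conjugates it to a symmetric matrix. This gives the spectral claims. The Neumann series bounds the row sums of $S$. Each column of $LS=SL$ is $S$ applied to a column of $L$, which gives the third claim. The column sums of $L$ are bounded by symmetry of the original matrix, and the last claim follows from $\|v\|^2\le\|v\|_1\|v\|_\infty$. ∎

**Lemma 2.** *Let $A$ have independent Bernoulli edges with mean $\Pi$, whose row sums satisfy $k_i\asymp\delta\gg\log n$. Put $\xi=A-\Pi$. Outside a negligible event, $k_i/2\le d_i\le2k_i$ for all $i$. Also $\|\xi\|=O_p(\sqrt{\delta\log n})$. If $\delta\ge n^{1/3}$, then for bounded deterministic $v_{ij}$,*

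$$\|\xi\|=O_\prec(\sqrt\delta),\qquad\sum_j\xi_{ij}v_{ij}=O_\prec(\sqrt\delta).$$

*Finally, for polynomials $f_j$ with bounded degrees and coefficients, and deterministic $v$,*

$$\sum_jv_j\{f_j(\varepsilon_j)-\mathbb Ef_j(\varepsilon_j)\}=O_\prec(\|v\|).$$

*Proof.* The claims about $A$ follow from the scalar and matrix Bernstein inequalities (Tropp, 2012), with variance parameter $O(\delta)$. The last is the Marcinkiewicz–Zygmund inequality. ∎

**Lemma 3** (Gross, 1975). *If $\varphi$ is the density of $\mathcal N(\nu,\Sigma)$ and $p$ is a smooth positive density, then*

$$\mathrm{KL}(p\|\varphi)\le\tfrac12\|\Sigma\|\,\mathbb E_p\|\nabla\log p-\nabla\log\varphi\|^2.$$

**Lemma 4.** *Let $\lambda=\|\nu\|^2+\frac12\|\Sigma-I\|_F^2$. As $\|\Sigma-I\|\to0$, uniformly in $\nu$ and in the dimension,*

$$\mathrm{TV}\big(\mathcal N(\nu,\Sigma),\mathcal N(0,I)\big)=\Psi(\lambda)+o(1).$$

*Proof.* After a rotation, $\Sigma=I+\operatorname{diag}(s_i)$. Passing to subsequences, we may assume that $\lambda$ has a limit in $[0,\infty]$. Put $F_i=\nu_ix_i+s_i(x_i^2-1)/2$ and $F=\sum_iF_i$.

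Under $\mathcal N(0,I)$, $F$ has mean zero and variance $\lambda$. Under $\mathcal N(\nu,\Sigma)$, it has mean at least $\lambda/2$ and variance at most $C\lambda$. Chebyshev's inequality settles the case $\lambda\to\infty$.

If $\lambda$ is bounded, work under $\mathcal N(0,I)$. Each cumulant of $F$ of order at least three is $O(\lambda\max_i|s_i|)$, so $F$ is asymptotically $\mathcal N(0,\lambda)$. The log-likelihood ratio is

$$\ell=\sum_i\frac{F_i}{1+s_i}-\frac12\sum_i\Big\{\frac{\nu_i^2-s_i}{1+s_i}+\log(1+s_i)\Big\}=F-\frac\lambda2+o_p(1).$$

The total variation distance equals $\mathbb E(1-e^\ell)_+$, which is therefore $\Psi(\lambda)+o(1)$. ∎

### B Controlling the Responses

In this section and the next, $\delta\ge n^{1/3}$ and $\Pi$ is a deterministic matrix with $\tilde d_i/2\le k_i\le2\tilde d_i$. The graph $A$ has independent edges with mean $\Pi$, and $Y$ follows (1). Write

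$$\xi=A-\Pi,\qquad\Delta=G-H,\qquad S=(I-\beta G)^{-1},\qquad R=(I-\beta H)^{-1}.$$

Then $Z=\varepsilon+\beta\Delta Y$. When no node is isolated,

$$(\Delta v)_i=\sum_j\xi_{ij}\frac{v_j-(Hv)_i}{d_i}, \tag{4}$$

$$\Delta_{ij}=\frac{\xi_{ij}}{d_i}-H_{ij}\frac{d_i-k_i}{d_i}=\frac{\xi_{ij}}{k_i}-G_{ij}\frac{d_i-k_i}{k_i}. \tag{5}$$

**Lemma 5.** *Each of the following is $O_\prec(\delta^{-1/2})$:*

$$\|\Delta\|,\quad(\Delta h)_i,\quad Y_i-h_i-\varepsilon_i,\quad(GY)_i-(Hh)_i,\quad(HY)_i-(Hh)_i,\quad(\Delta Y)_i,\quad Z_i-\varepsilon_i.$$

*Proof.* The first two follow from (4), (5) and Lemma 2. Since $(I-\beta G)(Y-h)=\varepsilon+\beta\Delta h$,

$$Y-h-\varepsilon=\beta GS\varepsilon+\beta S\Delta h.$$

Given $A$, each entry of $GS\varepsilon$ is Gaussian with variance $O(1/\delta)$, by Lemma 1. The absolute row sums of $S$ are bounded, so the third claim follows. Apply $G$ and $H$ to the same identity. The entries of $G\varepsilon$ and $H\varepsilon$ are $O_\prec(\delta^{-1/2})$, which gives the fourth and fifth claims. Subtracting them gives the last two. ∎

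We also need the score of $Z$. Given $A$, the vector $\varepsilon$ is an affine function of $Z$ with Jacobian $(I-\beta G)R=I-\beta\Delta R$. Hence

$$\nabla\log p(Z\mid A)=-(I-\beta\Delta R)^\top\varepsilon=-Z+\psi,\qquad\psi:=\beta\Delta Y+\beta R^\top\Delta^\top\varepsilon. \tag{6}$$

The marginal density of $Z$ is a finite mixture over $A$, and $Z$ and $Y$ determine each other. Differentiating the mixture gives

$$\nabla\log p(Z)=-Z+\mathbb E[\psi\mid Y]. \tag{7}$$

### C Controlling the Score

The entries of $\psi$ have size $\delta^{-1/2}$, but their conditional means have size $\delta^{-1}$. We compute these means by resampling one edge.

Fix a dyad $\{i,j\}$. For a function $F(A,Y)$, let $F^1$ and $F^0$ be its values with $A_{ij}=A_{ji}$ set to $1$ and to $0$, holding $Y$ and all other dyads fixed. In this notation we regard $\varepsilon=(I-\beta G)Y-\mu$ as a function of $(A,Y)$. The conditional density of $Y$ is proportional to

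$$f=\det(I-\beta G)\,e^{-\|\varepsilon\|^2/2}.$$

Put $\ell_{ij}=\log(f^1/f^0)$ and $t_{ij}=(g_{ij}+\varepsilon_j)/k_i$.

**Lemma 6.** *We have*

$$\varepsilon_i^1-\varepsilon_i^0=-\beta t_{ij}+O_\prec(\delta^{-3/2}),\qquad\ell_{ij}=\beta(\varepsilon_it_{ij}+\varepsilon_jt_{ji})+O_\prec(\delta^{-3/2}).$$

*Proof.* Only rows $i$ and $j$ of $G^1-G^0$ are nonzero. Row $i$ is $(e_j^\top-G^0_{i\cdot})/d_i^1$, where $e_j$ is a standard basis vector. Thus

$$\varepsilon_i^1-\varepsilon_i^0=-\beta\{Y_j-(G^0Y)_i\}/d_i^1.$$

Since $(G^0Y)_i=(GY)_i+O_\prec(1/\delta)$, Lemma 5 gives the first claim.

The ratio of determinants is the determinant of the $\{i,j\}$ principal submatrix of $I-\beta(G^1-G^0)S^0$. For $v\in\{i,j\}$,

$$\big((G^1-G^0)S^0\big)_{iv}=\{S^0_{jv}-(G^0S^0)_{iv}\}/d_i^1.$$

By Lemma 1 and the identity $S^0=I+\beta G^0S^0$, this is $O(\delta^{-2})$ for $v=i$ and $O(\delta^{-1})$ for $v=j$. The same holds with $i$ and $j$ exchanged, so the ratio is $1+O(\delta^{-2})$.

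Finally, $\varepsilon^1$ and $\varepsilon^0$ differ only in coordinates $i$ and $j$, and one of them is the actual error vector. Expanding the two differences of squares gives the second claim. ∎

**Lemma 7.** *If $F^0=O_\prec(\delta^{-1})$ and $F^1-F^0=O_\prec(\delta^{-2})$, then*

$$\mathbb E[\xi_{ij}F\mid Y]=V_{ij}\big\{\mathbb E[F^1-F^0+\ell_{ij}F^0\mid Y]+O_\prec(\delta^{-3})\big\}+O_\prec(n^{-10}).$$

*Proof.* Given $Y$ and the other dyads, $A_{ij}=1$ with probability $\Pi_{ij}e^{\ell_{ij}}/(1-\Pi_{ij}+\Pi_{ij}e^{\ell_{ij}})$. Therefore

$$\mathbb E[\xi_{ij}F\mid Y]=\mathbb E\Big[V_{ij}\frac{e^{\ell_{ij}}F^1-F^0}{1-\Pi_{ij}+\Pi_{ij}e^{\ell_{ij}}}\,\Big|\,Y\Big].$$

The integrand is at most $|F^0|+|F^1|$ in absolute value. By Lemma 6, $\ell_{ij}=O_\prec(1/\delta)$, so the event $|\ell_{ij}|>1$ is negligible. On its complement the fraction equals

$$F^1-F^0+\ell_{ij}F^0+O\big(|\ell_{ij}||F^1-F^0|+\ell_{ij}^2|F^0|\big),$$

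and the remainder is $O_\prec(\delta^{-3})$. ∎

We will repeatedly meet sums $\delta^{-2}\sum_jV_{ij}f_{ij}(\varepsilon_i,\varepsilon_j)$, where the $f_{ij}$ are polynomials with bounded degrees and coefficients. Since $\sum_jV_{ij}^2\le C\delta$, Lemma 2 allows us to integrate out $\varepsilon_j$ at a cost of $O_\prec(\delta^{-3/2})$. We call this *averaging over $j$*.

**Lemma 8.** *With $\kappa_i=\sum_jV_{ij}/(k_ik_j)$,*

$$\beta\,\mathbb E[(\Delta Y)_i\mid Y]=a_i+(b_i-\beta^2\kappa_i)\,\mathbb E[\varepsilon_i\mid Y]+O_\prec(\delta^{-3/2}), \tag{8}$$

$$\mathbb E[(\Delta^\top\varepsilon)_j\mid Y]=\beta\kappa_j\,\mathbb E[\varepsilon_j\mid Y]+O_\prec(\delta^{-3/2}). \tag{9}$$

*Proof.* For (8), take $F=\{Y_j-(HY)_i\}/d_i$. By Lemma 5,

$$F^0=t_{ij}+O_\prec(\delta^{-3/2}),\qquad F^1-F^0=-t_{ij}/k_i+O_\prec(\delta^{-5/2}).$$

Equation (4), Lemmas 6 and 7, and $\sum_jV_{ij}\le C\delta$ give

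$$\mathbb E[(\Delta Y)_i\mid Y]=\mathbb E\Big[\sum_jV_{ij}\Big\{-\frac{t_{ij}}{k_i}+\beta\varepsilon_it_{ij}^2+\beta\varepsilon_jt_{ij}t_{ji}\Big\}\,\Big|\,Y\Big]+O_\prec(\delta^{-3/2}).$$

Averaging over $j$ replaces the expression in braces by

$$-\frac{g_{ij}}{k_i^2}+\beta\varepsilon_i\frac{1+g_{ij}^2}{k_i^2}+\beta\frac{g_{ji}+\varepsilon_i}{k_ik_j}.$$

Comparison with (3) proves (8).

For (9), take $F=\varepsilon_i/d_i$. Now

$$F^0=\frac{\varepsilon_i}{k_i}+O_\prec(\delta^{-3/2}),\qquad F^1-F^0=-\frac{\beta t_{ij}}{k_i}-\frac{\varepsilon_i}{k_i^2}+O_\prec(\delta^{-5/2}).$$

Thus $F^1-F^0+\ell_{ij}F^0=M_{ij}+O_\prec(\delta^{-5/2})$, where

$$M_{ij}=k_i^{-1}\big\{\beta(\varepsilon_i^2-1)t_{ij}+\beta\varepsilon_i\varepsilon_jt_{ji}-\varepsilon_i/k_i\big\}.$$

Use the first form of (5), with $d_i-k_i=\sum_l\xi_{il}$. Since $H$ has bounded column sums, Lemma 7 yields

$$\mathbb E[(\Delta^\top\varepsilon)_j\mid Y]=\mathbb E\Big[\sum_iV_{ij}M_{ij}-\sum_iH_{ij}\sum_lV_{il}M_{il}\,\Big|\,Y\Big]+O_\prec(\delta^{-3/2}).$$

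Averaging over $i$ turns the first sum into $\beta\kappa_j\varepsilon_j$. Averaging over $l$ turns $\sum_lV_{il}M_{il}$ into $u_i(\varepsilon_i^2-1)+u_i'\varepsilon_i$, with deterministic $u_i,u_i'=O(1/\delta)$. These variables are independent and centered, and the columns of $H$ have norm $O(\delta^{-1/2})$. The second sum is therefore $O_\prec(\delta^{-3/2})$. ∎

*Proof of Theorem 1.* Since $k_i-\tilde d_i=\mathbb E[d_i-\tilde d_i\mid B]=O_\prec(\sqrt\delta)$, the stated bounds on $k_i$ hold outside a negligible event. Condition on such a value of $B$. Because the survey is edgewise, we are in the setting of Appendix B.

We have $R^\top=I+\beta R^\top H^\top$ and $\|R\|\le C$. By Lemma 2, the entries of $H^\top\operatorname{diag}(\kappa)\varepsilon$ are $O_\prec(\delta^{-3/2})$. By Lemma 5, $\mathbb E[\varepsilon_i\mid Y]=Z_i+O_\prec(\delta^{-1/2})$. Combining these facts with (6)–(9),

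$$\big\|\nabla\log p(Z)+Z-a-\operatorname{diag}(b)Z\big\|=O_\prec(n^{1/2}\delta^{-3/2}).$$

The $i$th coordinate of the score of $\mathcal N(a,I+\operatorname{diag}b)$ is

$$-\frac{Z_i-a_i}{1+b_i}=-Z_i+a_i+b_iZ_i+O_\prec(\delta^{-2}).$$

Lemma 3 completes the proof. ∎

### D Distance between the Models

Let $\tilde Z=(I-\beta\tilde G)Y-\mu$. Under latent contagion, $\tilde Z$ is standard Gaussian and independent of $B$. Since $B$ has the same law in both models,

$$\mathrm{TV}_n=\mathbb E\,\mathrm{TV}\big(\mathcal L_{\rm peer}(\tilde Z\mid B),\mathcal N(0,I)\big). \tag{10}$$

Write $\Lambda=\Lambda_{\rm node}+\Lambda_{\rm edge}$. Assumption 1 gives $|\tilde a_i|\le C/\delta$ and $\tilde b_i\asymp1/\delta$. Hence $\Lambda_{\rm node}\asymp n/\delta^2$. It also gives $\|\Xi\|_F/\delta\le C\sqrt\Lambda$.

*Proof of Theorem 2.* By passing to subsequences, it suffices to treat two cases.

**The case $\delta\le n^{2/5}$.** Here $\Lambda_{\rm node}\to\infty$, so we must show that $\mathrm{TV}_n\to1$. Under peer contagion, condition on a graph whose degrees are all of order $\delta$. Then $\tilde Z$ is Gaussian, its mean has bounded entries, and its covariance is $EE^\top$ with $E=I+\beta(G-\tilde G)S$. Since $\|E\|\le C$, the conditional variance of $\|\tilde Z\|^2$ is $O(n)$. Its conditional mean is at least

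$$\|E\|_F^2\ge n+2\beta\operatorname{tr}(GS)-2\beta\operatorname{tr}(\tilde GS).$$

We have $|\operatorname{tr}(\tilde GS)|\le(C/n)\sum_{ij}|S_{ij}|\le C$. Since $\operatorname{tr}G=0$, we also have $\operatorname{tr}(GS)=\beta\operatorname{tr}(G^2S)$. The eigenvalues of $G$ lie in $[-1,1]$, so

$$\operatorname{tr}(G^2S)\ge\frac12\operatorname{tr}G^2=\frac12\sum_{ij}\frac{A_{ij}}{d_id_j}\ge\frac{cn}\delta.$$

Thus $\|\tilde Z\|^2-n\ge cn^{3/5}$ with probability tending to one. Under latent contagion, $\|\tilde Z\|^2-n=O_p(\sqrt n)$. Hence $\mathrm{TV}_n\to1$.

**The case $\delta>n^{2/5}$.** By Theorem 1 and Pinsker's inequality, we may replace $\mathcal L(Z\mid B)$ by $\mathcal N(a,I+\operatorname{diag}b)$ at a cost of $o(1)$ in (10).

Put $\Gamma=H-\tilde G$ and $K=\beta\Gamma R$. Since $h-y=\beta R\Gamma y$, we have $\tilde Z=(I+K)(Z+\beta\Gamma y)$. After the replacement, $\tilde Z$ is conditionally Gaussian with

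$$\nu=(I+K)(a+\beta\Gamma y),\qquad\Sigma=(I+K)(I+\operatorname{diag}b)(I+K)^\top.$$

Call a vector or matrix *small* if its Euclidean or Frobenius norm is $o_p(1+\sqrt\Lambda)$. We identify $\nu$ and $\Sigma-I$ up to small errors.

*Controlling $K$.* Since $\Xi=\mathbb E[A-P\mid B]$, Jensen's inequality and Lemma 2 give

$$\|\Xi\|=O_\prec(\sqrt\delta),\qquad\sum_j\Xi_{ij}v_{ij}=O_\prec(\sqrt\delta) \tag{11}$$

for bounded deterministic $v_{ij}$. Work on the event in Theorem 1, where $\tilde d_i/k_i-1=O_\prec(\delta^{-1/2})$. The identity

$$\Gamma=\tilde D^{-1}\Xi+\operatorname{diag}(\tilde d_i/k_i-1)(\tilde D^{-1}\Xi+\tilde G)$$

shows that $\|\Gamma\|=O_\prec(\delta^{-1/2})$ and that $\Gamma-\tilde D^{-1}\Xi$ is small. Moreover, $\Gamma R-\Gamma=\beta\Gamma(\tilde G+\Gamma)R$ has Frobenius norm at most $C\|\Gamma\|(1+\|\Gamma\|_F)$. Hence $\|K\|=o_p(1)$, and $K-\beta\tilde D^{-1}\Xi$ is small.

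*Controlling $a$ and $b$.* By (11),

$$(\Gamma y)_i=\sum_j\Xi_{ij}\tilde g_{ij}/k_i=O_\prec(\delta^{-1/2}).$$

It follows that $\|h-y\|_\infty=O_\prec(\delta^{-1/2})$. Replacing $k,g$ by $\tilde d,\tilde g$ in (3) therefore changes each coordinate by $O_\prec(\delta^{-3/2})$.

Next substitute $V_{ij}=P_{ij}+\Xi_{ij}-\Pi_{ij}^2$. The terms in $P_{ij}$ give exactly $\tilde a_i$ and $\tilde b_i$, because $\sum_jP_{ij}\tilde g_{ij}=0$. The terms in $\Xi_{ij}$ contribute $O_\prec(\delta^{-3/2})$ to each coordinate, by (11). The remaining terms form vectors of squared norm at most

$$\frac C{\delta^4}\sum_i\Big(\sum_j\Pi_{ij}^2\Big)^2\le\frac{C\|\Pi\|_F^2}{\delta^3}\le\frac{C(1+\Lambda)}\delta.$$

Since $n/\delta^3\le n^{-1/5}$, both $a-\tilde a$ and $b-\tilde b$ are small.

*Combining the bounds.* Put $u_i=\beta\sum_j\Xi_{ij}\tilde g_{ij}/\tilde d_i$. The preceding steps show that $\|\Sigma-I\|=o_p(1)$ and that, up to small errors,

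$$\nu=\tilde a+u,\qquad\Sigma-I=\operatorname{diag}\tilde b+\beta(\tilde D^{-1}\Xi+\Xi\tilde D^{-1}).$$

Since $\Xi$ has zero diagonal, the quantity $\|\nu\|^2+\frac12\|\Sigma-I\|_F^2$ computed from these leading terms equals $\Lambda+2\tilde a^\top u$. The cross term is the conditional expectation of a linear form in $A-P$ with coefficients $O(\delta^{-2})$. Thus $\mathbb E(\tilde a^\top u)^2\le Cn/\delta^3\to0$.

With $\lambda$ as in Lemma 4, we conclude that $\sqrt\lambda=\sqrt\Lambda+o_p(1+\sqrt\Lambda)$. This implies $\Psi(\lambda)=\Psi(\Lambda)+o_p(1)$. Lemma 4 and bounded convergence in (10) complete the proof. ∎

*Proof of Corollary 1.* For distinct dyads $e$ and $e'$,

$$\operatorname{Cov}(\Pi_e,\Pi_{e'})=\operatorname{Cov}(A_e,A_{e'})-\mathbb E\operatorname{Cov}(A_e,A_{e'}\mid B)=0.$$

Therefore

$$\mathbb E\Lambda_{\rm edge}=\beta^2\sum_{i<j}\operatorname{Var}(\Pi_{ij})\Big\{\frac{\tilde g_{ij}^2}{\tilde d_i^2}+\frac{\tilde g_{ji}^2}{\tilde d_j^2}+\Big(\frac1{\tilde d_i}+\frac1{\tilde d_j}\Big)^2\Big\}\asymp\frac m{\delta^2}.$$

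Markov's inequality and Theorem 2 give the first assertion about $\mathrm{TV}_n$.

Now suppose that the $\Xi_e$ are independent, with variances $v_e\le P_e$. The variable $\Lambda_{\rm edge}$ is a quadratic form in the $\Xi_e$ with coefficients $O(\delta^{-2})$. Its cross terms involve only pairs $e\sim e'$ that share a node. Since $|\Xi_e|\le1$,

$$\operatorname{Var}\Lambda_{\rm edge}\le\frac C{\delta^4}\Big(\sum_ev_e+\sum_{e\sim e'}v_ev_{e'}\Big)\le\frac{Cm}{\delta^3}\le\frac{C\,\mathbb E\Lambda}{\delta}.$$

Hence $\sqrt\Lambda=\sqrt{\mathbb E\Lambda}+o_p(1)$, and the remaining assertions follow. ∎

*Proof of Corollary 2.* Fix distinct admissible values $\beta$ and $\beta'$. In a blockmodel, $\tilde Gy=z+O(1/n)$ entrywise, for a bounded vector $z$ that is constant on blocks. The error comes from the zero diagonal of $P$. Set $\mu'=\mu+(\beta-\beta')z$, which changes only the block effects and remains bounded.

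Under latent contagion with parameters $(\beta,\mu)$,

$$(I-\beta'\tilde G)Y-\mu'=\big\{I+(\beta-\beta')\tilde G(I-\beta\tilde G)^{-1}\big\}\varepsilon+(\beta-\beta')(\tilde Gy-z).$$

This Gaussian vector has mean of norm $O(n^{-1/2})$. Its covariance has eigenvalues bounded above and below, and is within $O(1)$ of $I$ in Frobenius norm. Under $(\beta',\mu')$, the left side is standard Gaussian.

The two latent laws thus have bounded relative entropy, so their total variation distance is bounded away from one. By Corollary 1, the same holds for the two peer laws. No estimator is consistent under both. ∎

### E Arbitrary Surveys

Here we apply Appendix B with $P$ in place of $\Pi$, without conditioning on $B$. Thus $H=\tilde G$, $h=y$, $Z=\tilde Z$ and $\xi=A-P$.

*Proof of Theorem 3(a).* Work under peer contagion, and let $\mathcal F=\sigma(Y,B)$. Since $Y$ and $B$ are independent given $A$, the argument for (7) applies conditionally on $B$. Lemma 3 gives

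$$\mathrm{KL}(\mathbb P_{\rm peer}\|\mathbb P_{\rm lat})\le\tfrac12\,\mathbb E\big\|\mathbb E[\psi\mid\mathcal F]\big\|^2. \tag{12}$$

We first linearize $\psi$ in $\xi$. By (4) and Lemma 5,

$$(\Delta Y)_i=\sum_j\xi_{ij}s_{ij}+O_\prec(1/\delta),\qquad s_{ij}=\{Y_j-(\tilde GY)_i\}/\tilde d_i.$$

By the second form of (5),

$$\Delta^\top\varepsilon=\xi\tilde D^{-1}Z-\beta\xi\tilde D^{-1}\Delta Y-G^\top\operatorname{diag}(d_i/\tilde d_i-1)\varepsilon.$$

The second term has norm $O_\prec(\sqrt n/\delta)$ by Lemmas 2 and 5. So does the third, whose entries are Gaussian given $A$ with standard deviation $O_\prec(1/\delta)$. The first has entries $\sum_j\xi_{ij}s'_{ij}$, where $s'_{ij}=Z_j/\tilde d_j$. Since $\delta\ge n^{1/2+\eta}$, all of the remainders contribute $o(1)$ to (12).

Let $Q=\mathbb E[A\mid\mathcal F]$ and $J=\mathrm{KL}(\mathcal L(A\mid\mathcal F)\|\mathcal L(A))$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. For Bernoulli laws with means $q$ and $p$, the relative entropy is at least $(q-p)^2/\{2\max(p,q)\}$. Hence

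$$J\ge\sum_{i<j}\frac{(Q_{ij}-P_{ij})^2}{2(Q_{ij}+P_{ij})}.$$

The array $s$ is $\mathcal F$-measurable, so the Cauchy–Schwarz inequality gives

$$\sum_i\Big(\mathbb E\Big[\sum_j\xi_{ij}s_{ij}\,\Big|\,\mathcal F\Big]\Big)^2\le4\Theta J,\qquad\Theta=\max_i\sum_j(Q_{ij}+P_{ij})s_{ij}^2.$$

By Lemma 5, $s_{ij}^2\le C\delta^{-2}(1+\varepsilon_j^2)+O_\prec(\delta^{-3})$. Lemma 2, applied given $A$, then shows that

$$\sum_j(A_{ij}+P_{ij})s_{ij}^2\le C/\delta+O_\prec(\delta^{-3/2}).$$

Taking conditional expectations, $\Theta\le C/\delta$ outside a negligible event. Assumption 1 gives the deterministic bound $J\le Cn^2\log n$, so $\mathbb E[\Theta J]\le C\,\mathbb EJ/\delta+o(1)$. The same argument applies to $s'$. Since $\|R\|\le C$, (12) becomes

$$\mathrm{KL}(\mathbb P_{\rm peer}\|\mathbb P_{\rm lat})\le C\,\mathbb EJ/\delta+o(1).$$

By conditional independence of $Y$ and $B$,

$$\mathbb EJ=\mathcal I(A;Y,B)\le\mathcal I(A;B)+\mathcal I(A;Y).$$

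Finally, (6) and Lemmas 3 and 5 give

$$\mathcal I(A;Y)\le\mathbb E\,\mathrm{KL}\big(\mathcal L(Z\mid A)\|\mathcal N(0,I)\big)\le\tfrac12\mathbb E\|\psi\|^2\le C_\eta n^{1+\eta}/\delta=o(\delta).$$

This proves the bound, and Pinsker's inequality gives its consequence. ∎

*Proof of Theorem 3(b).* Label the respondents $1,\dots,r$. Let $v_i=r^{-1/2}\operatorname{sign}(\Delta y)_i$ for $i\le r$, with $\operatorname{sign}0=1$, and let $v_i=0$ otherwise. This unit vector is a function of $B$. Under latent contagion, $v^\top\tilde Z$ is standard normal. Under peer contagion,

$$v^\top\tilde Z=v^\top(I+\beta\Delta S)\varepsilon+\beta^2v^\top\Delta S\Delta y+\frac\beta{\sqrt r}\sum_{i\le r}|(\Delta y)_i|.$$

The first term is $O_p(1)$, and the second is $O_\prec(\sqrt n/\delta)=o_p(1)$.

For the third, (4) gives $(\Delta y)_i=X_i/d_i$ with $X_i=\sum_j\xi_{ij}\tilde g_{ij}$. We have $\mathbb EX_i^2\ge c\delta$ and $\mathbb EX_i^4\le C\delta^2$, so Hölder's inequality gives $\mathbb E|X_i|\ge c\sqrt\delta$. Changing one dyad changes $\sum_{i\le r}|X_i|$ by at most $C$, and only dyads that meet a respondent matter. By the Efron–Stein inequality, this sum has variance at most $Cr\delta$.

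With probability tending to one, the third term therefore has absolute value at least $c\sqrt{r/\delta}$, which diverges. ∎

### F The Residual Test

*Proof of Theorem 4.* We work on the events in Assumption 2 and Lemma 2. Since $\operatorname{Var}B_{ij}\ge\operatorname{Var}A_{ij}$, we have $\tau^2\ge c\delta/n$, and hence $\delta\le C\tau n$.

By the Eckart–Young theorem, $\|N\|\le\|B-P^\circ\|\le C\tau\sqrt n$. The matrix $\hat P-P^\circ$ has rank at most $2d$, so $\|\hat P-P^\circ\|_*\le C\tau\sqrt n$. Also $\|P-P^\circ\|_F\le C\tau\sqrt n$. It follows that

$$\|N\|_F\asymp\tau n,\qquad|\operatorname{tr}N|=|\operatorname{tr}\hat P|\le C\tau n.$$

For any matrix $F$ independent of $w$, a variance calculation gives $w^\top Fw=\operatorname{tr}F+O_p(\|F\|_F)$. In particular, $w^\top Nw=O_p(\tau n)$.

Let $L=\tilde G$ under latent contagion and $L=G$ under peer contagion. Put

$$M=L(I-\beta L)^{-1},\qquad U=(I-\beta L)^{-1}(\mu^0+\varepsilon).$$

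The triple $(M,N,U)$ is independent of $w$, and $\|U\|=O_p(\sqrt n)$. Since $Y=U+\gamma w+\gamma\beta Mw$,

$$\hat U=U+\gamma\beta Mw-\theta w,\qquad\theta=(w^\top U+\gamma\beta w^\top Mw)/n.$$

Consequently,

$$\hat U^\top Nw=U^\top Nw+\gamma\beta\langle M,N\rangle+O_p(\|N\|\|M\|_F)-\theta\,w^\top Nw. \tag{13}$$

**Latent contagion.** The matrix $\tilde G$ is the sum of a matrix of rank at most $d$ and a diagonal matrix, both with entries $O(1/n)$. Hence $\|M\|_*\le C$ and $\theta=O_p(n^{-1/2})$. Thus $\|\hat U-U\|=O_p(1)$, and (13) gives

$$\hat U^\top Nw=U^\top Nw+O_p(\tau\sqrt n),\qquad\|N\hat U\|=\|NU\|+O_p(\tau\sqrt n).$$

Given $B$, the vector $NU$ is Gaussian. Its covariance has trace at least $c\tau^2n^2$ and norm at most $C\tau^2n$. The conditional variance of $\|NU\|^2$ is at most $C\tau^2n$ times its conditional mean, so $\|NU\|\ge c\tau n$ with probability tending to one.

Therefore $T=U^\top Nw/\|NU\|+o_p(1)$. Hoeffding's inequality for $w$ gives the tail bound.

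**Peer contagion.** Suppose that $\tau\to0$. By Lemma 1, $\|M\|\le C$, $|M_{ij}|\le C/\delta$ and $\|M\|_F^2\le Cn/\delta$. Hence $\theta=o_p(1)$, and (13) gives

$$\hat U^\top Nw=\gamma\beta\langle M,N\rangle+O_p(\tau n).$$

Decompose

$$N=(A-P)+(B-A)+(P-P^\circ)+(P^\circ-\hat P).$$

The last two terms contribute $O(1)$ and $O(\tau\sqrt n)$ to $\langle M,N\rangle$. The second is centered given $A$, with independent entries above the diagonal, and contributes $O_p(\tau n/\delta)$.

For the first, write $M=G+\beta GM$. Then

$$\langle G,A-P\rangle=\sum_i\Big(1-\sum_jG_{ij}P_{ij}\Big)\ge c_0n,$$

while

$$|\langle GM,A-P\rangle|\le\|G\|_F\|M\|_F\|A-P\|=O_p\Big(n\sqrt{\log n/\delta}\Big)=o_p(n).$$

Thus $|\hat U^\top Nw|\ge cn$ with probability tending to one. Since $\|N\hat U\|\le\|N\|\|Y\|=O_p(\tau n)$, we conclude that $|T|\to\infty$ in probability. ∎

## References

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44.

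Barnes, L. P. and Özgür, A. (2021). Fisher information and mutual information constraints. *IEEE International Symposium on Information Theory*.

Boucher, V. and Houndetoungan, A. (2025). Estimating peer effects using partial network data. arXiv:2509.08145.

Bresler, G. and Nagaraj, D. (2018). Optimal single sample tests for structured versus unstructured network data. arXiv:1802.06186.

Breza, E., Chandrasekhar, A. G., McCormick, T. H. and Pan, M. (2020). Using aggregated relational data to feasibly identify network structure without network data. *American Economic Review* 110.

Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Annales Henri Poincaré* 14.

Graham, B. S. (2008). Identifying social interactions through conditional variance restrictions. *Econometrica* 76.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics* 97.

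Hayes, A. and Levin, K. (2024). Peer effects in the linear-in-means model may be inestimable even when identified. arXiv:2410.10772.

Hayes, A. and Levin, K. (2026). Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.

Lee, L.-F. (2002). Consistency and efficiency of least squares estimation for mixed regressive, spatial autoregressive models. *Econometric Theory* 18.

Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica* 72.

Lewbel, A., Qu, X. and Tang, X. (2025). Estimating social network models with link misclassification. arXiv:2509.07343.

Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. *Annals of Statistics* 50.

Li, W. and Lunde, R. (2026). Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons. arXiv:2610.40630.

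Li, Y., de Paula, Á. and Wang, W. (2026). Estimating network spillovers under dense measurement error. arXiv:2607.19625.

Parise, F. and Ozdaglar, A. (2023). Graphon games: A statistical framework for network games and interventions. *Econometrica* 91.

Sun, G. and Zhang, W. (2026). Flexible imputation of incomplete network data. arXiv:2604.03171.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.
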